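\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the optimal linear rate of deterministic projection methods
for a convex set and a subspace under two angle bounds}
\author{Claude}
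\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $V\subseteq\RR^n$ be a subspace and let $U$ be a closed convex set,
accessible only through its projection. Suppose that every nonzero vector
in the convex cone generated by the normals of $U$ makes an angle in
$[\theta_F,\theta_p]$ with $V^\perp$, where
$0<\theta_F<\theta_p\le\pi/2$. When $U$ is a subspace, the
circumcentered--reflection method (CRM) started in $V$ has the rate
$\rho_V=(\sin^2\theta_p-\sin^2\theta_F)/(\sin^2\theta_p+\sin^2\theta_F)$,
and methods with memory are faster. We prove that for convex $U$ the best
dimension-free worst-case rate per projection onto $U$, over all
deterministic methods with arbitrary memory and query points, is exactly
\[
 \min\Bigl\{\rho_V,\ \frac{1-\sin\theta_F}{1+\sin\theta_F}\Bigr\}.
\]
A memoryless method attains it, and the lower bound holds on polyhedra.
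Thus, if $\sin^2\theta_p\le\sin\theta_F$, no such method improves on
$\rho_V$. In this regime CRM, which has no parameter, needs asymptotically
at most twice the optimal worst-case number of projections. Under the
weaker hypothesis of a two-sided error bound with the same constants, we
show that the square of the optimal rate is within $16\sin^2\theta_p$ of
the square of the rate of CRM. On that class CRM is therefore optimal,
constant included, as both angles tend to zero at a fixed ratio.
\end{abstract}

\section{Introduction}

\subsection{The problem and the known rates}

We consider the problem of finding a point of $S:=U\cap V$, where $V$ is a
subspace of $\RR^n$ and $U$ is a nonempty closed convex set. An affine $V$
reduces to this case by translation. Conic feasibility problems have this
form, and so does every finite convex feasibility problem after passing to
a product space. We ask how many evaluations of the projection $P_U$ are
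needed.

Write $d_C$ for the distance to a set $C$, and put $T:=P_VP_U$. When $U$ is
a subspace, the answer is expressed through the smallest positive
principal angle $\theta_F$ and the largest principal angle $\theta_p$. With
$\omega:=\sin\theta_F$ and $\Omega:=\sin\theta_p$, three rates occur:
\begin{equation}\label{eq:rates}
 \rho_V:=\frac{\Omega^2-\omega^2}{\Omega^2+\omega^2},\qquad
 \rho_G:=\frac{1-\omega}{1+\omega},\qquad
 \rho_{\rm Cheb}:=\frac{\Omega-\omega}{\Omega+\omega}.
\end{equation}
The first is the rate on $V$ of the relaxed alternating-projection map
\begin{equation}\label{eq:Smu}
 S_\mu(v):=v+\mu\,(T(v)-v)
 \quad\text{at}\quad
 \mu^\star:=\frac{2}{\Omega^2+\omega^2};
\end{equation}
see \cite{BBNPW}. Bello-Cruz \cite{BC} proved that it is also the sharp
rate on $V$ of the circumcentered--reflection method (CRM) of
\cite{BBS18}. The second is the rate of generalized alternating
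projections (GAP), in which both projections are relaxed by the factor
$2/(1+\omega)$ \cite{FG17}. The third is the rate of Chebyshev
semi-iteration, which stores one previous iterate \cite{BC}. It is smaller
than both of the others whenever $\omega<\Omega<1$.

On subspaces, then, $\rho_V$ is a limitation of particular methods, and one
vector of memory removes it. This leaves open what can be achieved on
convex sets when both angles are bounded.

\subsection{Main result: from two angles to the optimal rate}

Fix $0<\omega<\Omega\le1$. Let $\cN(U)$ be the convex cone generated by
the normals $x-P_Ux$ with $x\in\Span(U\cup V)$. The pair $(U,V)$ belongs to
the class $\cT=\cT(\omega,\Omega)$ if
\begin{equation}\label{eq:T}
 \omega\norm{\nu}\le\norm{P_V\nu}\le\Omega\norm{\nu}
 \qquad(\nu\in\cN(U)).
\end{equation}
The left inequality is a uniform transversality condition, and it implies
$S\ne\emptyset$. For two subspaces the best constants in \eqref{eq:T} are
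$\sin\theta_F$ and $\sin\theta_p$. Both facts are checked in
Section~\ref{sec:prelim}.

An \emph{$N$-query method} is any deterministic procedure that is given
$n$, $V$, $\omega$, $\Omega$ and a point $v_0\in V$. It chooses
$x_0,\dots,x_{N-1}\in\RR^n$ one after another, receives $P_Ux_k$ after
choosing $x_k$, and returns a point $\hat v\in V$. Storage, arithmetic and
projections onto $V$ are free, and the queries may lie anywhere.

For a class $\mathcal C$ of pairs, let $R_N(\mathcal C)$ be the infimum of
the numbers $R$ for which some $N$-query method guarantees
\[
 d_U(\hat v)\le R\,d_U(v_0)
\]
in every dimension, for every pair in $\mathcal C$ and every $v_0\in V$.
Running two methods in succession gives $R_{N+N'}\le R_NR_{N'}$. Hence the
\emph{optimal rate}
$\rho^\star(\mathcal C):=\lim_N R_N(\mathcal C)^{1/N}$ exists. The
worst-case rate of a given iteration is defined in the same way, with an
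upper limit.

\begin{theorem}[Optimal rate under two angle bounds]\label{thm:main}
Let $0<\omega<\Omega\le1$ and $\rho:=\min\{\rho_V,\rho_G\}$. For every
$N\ge1$,
\begin{equation}\label{eq:main}
 \rho^N\le R_N(\cT)\le(2N+1)\,\rho^N .
\end{equation}
Consequently,
\[
 \rho^\star(\cT)=
 \begin{cases}
  \rho_V&\text{if }\Omega^2\le\omega,\\
  \rho_G&\text{if }\Omega^2\ge\omega.
 \end{cases}
\]
The upper bound in \eqref{eq:main} is satisfied by $S_{\mu^\star}$ in the
first case and by GAP in the second. The lower bound holds already for
intersections of $N+1$ half-spaces in $\RR^{4N+5}$.
\end{theorem}

Both optimal methods iterate one fixed map, so memory never improves the
worst-case rate on $\cT$. The Chebyshev rate is out of reach whenever
$\Omega<1$, and the loss can be large. For $\omega=10^{-4}$ and
$\Omega=10^{-2}$, each reduction of the residual by a factor $e$ costs
about $50$ projections on subspaces and about $5000$ on polyhedra.

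The proof has two main steps. For the rate $\rho_V$, we compare each
projection with a weighted average of all earlier ones, and we apply
\eqref{eq:T} to the matching sum of normals (Lemma~\ref{lem:accumulate}).
This takes the place of the spectral argument available for subspaces.

For the lower bound, we take unit normals with Gram matrix
$(\rho_V^{|i-j|})$ whose components in $V$ are orthogonal. A projection
onto the resulting polyhedron uncovers at most one new normal, wherever
the query is made (Theorem~\ref{thm:lower}). The threshold
$\Omega^2\le\omega$ is the condition under which arbitrarily long families
of such vectors exist.

\subsection{Relation to prior work}

F\"alt and Giselsson \cite{FG17} observed, while comparing two methods on
subspaces, that $\rho_V$ and $\rho_G$ cross at
$\sin^2\theta_p=\sin\theta_F$. Theorem~\ref{thm:main} shows that on convex
sets the lower of these two curves is the optimum over all deterministic
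methods. The GAP parameter is that of Young's successive over-relaxation
\cite{Young}. Its rate was extended locally to smooth manifolds, and to
convex sets with a finite identification property, in \cite{FG21}. Local
Chebyshev acceleration of alternating projections is studied in \cite{ZC}.
Exact worst-case errors of projection-oracle methods for affine subspaces
are obtained in \cite{Exch}.

For convex $U$, convergence of CRM is proved in \cite{BBS21}. Under an
error bound with constant $\omega$, the asymptotic rate
$((1-\omega^2)/(1+\omega^2))^{1/2}$ is proved in \cite{ABBIS}, together
with superlinear convergence at smooth transversal intersections.
Transversality is measured through the angle between normal cones in
\cite{LLM}, among many other places. The CRM step on $V$ is Polyak's step
\cite{Polyak} for the function $d_U$, and we use his estimate in
Section~\ref{sec:eb}.

Bounding a sum of normals from above and from below goes back to the
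perceptron argument of Novikoff \cite{Nov}. Related condition measures
appear in Goffin's analysis of the relaxation method \cite{Goffin}. Our
lower bounds use the resisting oracle of Nemirovsky and Yudin \cite{NY};
see \cite{WS} for its use with proximal oracles.

The order $\Omega^2/\omega^2$ is familiar from subgradient methods, but
their lower bounds do not transfer to projections. If $U$ is the epigraph
of a convex function on $V$, one query far below $V$ returns an approximate
minimizer. The hard sets constructed here must withstand such queries. In
smooth strongly convex minimization, the heavy-ball method loses its
acceleration beyond quadratics \cite{GTD}, while other methods keep it. In
our setting, for $\Omega^2\le\omega$, every deterministic method loses it.
We know of no earlier lower bound for convex feasibility that exceeds the
Chebyshev rate under two angle bounds.

\subsection{Complementary results and their purpose}

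The method $S_{\mu^\star}$ needs both angles, and CRM needs neither. Our
second theorem measures how far CRM is from the optimum. It also treats the
larger class $\cE=\cE(\omega,\Omega)\supseteq\cT$ of pairs with
$S\ne\emptyset$ that satisfy the two-sided error bound
\begin{equation}\label{eq:E}
 \omega\,d_S(v)\le d_U(v)\le\Omega\,d_S(v)\qquad(v\in V).
\end{equation}
By \eqref{eq:E}, measuring the error by $d_S$ instead of $d_U$ changes none
of the rates.

\begin{theorem}[Optimality of the circumcenter]\label{thm:crm}
Let $0<\omega<\Omega\le1$, and start CRM in $V$.
\begin{enumerate}
\item[\rm(a)] On $\cT$, the worst-case rate of CRM is at most
$1-\omega^2/\Omega^2\le\sqrt{\rho_V}$.
\item[\rm(b)] On $\cE$, it is at most $(1-\omega^2/\Omega^2)^{1/2}$, and
\begin{equation}\label{eq:sandwich}
 1-\frac{\omega^2}{\Omega^2}-16\,\Omega^2
 \ \le\ \rho^\star(\cE)^2\ \le\ 1-\frac{\omega^2}{\Omega^2}.
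\end{equation}
\item[\rm(c)] $\rho^\star(\cE)\ge\min\{\rho_V,\rho_G\}$, with equality if
$\Omega^2\ge\omega$.
\end{enumerate}
\end{theorem}

Suppose that $\Omega^2\le\omega$. Then the asymptotic worst-case projection
count of CRM is within a factor $2$ of the optimum on $\cT$, and within a
factor $4$ on $\cE$. By \eqref{eq:sandwich}, the factor on $\cE$ tends to
$1$ as $\Omega^2/\omega\to0$ with $\omega/\Omega$ bounded away from $1$.
The factor $2$ on $\cT$ cannot be lowered uniformly
(Example~\ref{ex:crm}).

Condition \eqref{eq:T} is global. Corollary~\ref{cor:local} gives a local
form of (a) that assumes only that $V$ meets the relative interior of $U$.
Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Class & Method & Worst-case rate & Reference\\
\midrule
Subspaces & $S_{\mu^\star}$, CRM on $V$ & $\rho_V$ & \cite{BBNPW,BC}\\
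Subspaces & GAP & $\rho_G$ & \cite{FG17}\\
Subspaces & Chebyshev & $\rho_{\rm Cheb}$ & see \cite{BC}\\
\midrule
$\cT$ & $S_{\mu^\star}$ & $\le\rho_V$ & Thm.~\ref{thm:Smu}\\
$\cT$ & best deterministic & $\min\{\rho_V,\rho_G\}$ & Thm.~\ref{thm:main}\\
$\cT$ & CRM on $V$ & $\le1-\omega^2/\Omega^2$ & Thm.~\ref{thm:crm}(a)\\
$\cE$ & best deterministic & as in \eqref{eq:sandwich} & Thm.~\ref{thm:crm}(b)\\
$\cE$, $\Omega^2\ge\omega$ & best deterministic & $\rho_G$ & Thm.~\ref{thm:crm}(c)\\
\bottomrule
\end{tabular}
\caption{Dimension-free rates per projection onto $U$. The upper block is
known, and the lower block is proved here.}\label{tab}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} relates the two classes to each other and to the
principal angles. Section~\ref{sec:upper} proves the upper bounds of
Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves the lower bound.
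Section~\ref{sec:crm} treats CRM on $\cT$. Section~\ref{sec:eb} treats the
class $\cE$, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

For a nonempty closed convex set $C$ we use the projection inequality
\begin{equation}\label{eq:proj}
 \scal{x-P_Cx}{c-P_Cx}\le0\qquad(x\in\RR^n,\ c\in C).
\end{equation}
For $v\in V$ we write
\[
 \nu:=v-P_Uv,\qquad g:=P_V\nu=v-T(v),
\]
so that $\norm\nu=d_U(v)$ and $S_\mu(v)=v-\mu g$. The restriction of $d_U$
to $V$ is convex. At a point $v\notin U$ it is differentiable, with
gradient $g/\norm\nu$.

If $z\in S$, then \eqref{eq:proj} gives
$\scal{g}{v-z}=\scal{\nu}{v-z}\ge\norm\nu^2$. In particular, $g\neq0$ for
$v\notin U$. The CRM iterate $C_T(v)$ is the circumcenter of $v$, $R_Uv$
and $R_VR_Uv$, where $R_C:=2P_C-\Id$. For $v\in V\setminus U$ it is given
by
\begin{equation}\label{eq:crm}
 C_T(v)=v-\frac{\norm\nu^2}{\norm g^2}\,g ;
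\end{equation}
see \cite{BBS21,BC}. The iteration stops if it reaches $S$. Expanding the
square gives
\begin{equation}\label{eq:fejer}
 \norm{C_T(v)-z}^2\le\norm{v-z}^2-\frac{\norm\nu^4}{\norm g^2}
 \qquad(z\in S).
\end{equation}

The next lemma shows that $\cE$ constrains the normals one at a time,
whereas $\cT$ also constrains their sums.

\begin{lemma}[Error bounds and angles]\label{lem:classes}
A pair belongs to $\cE$ if and only if
$\omega\norm\nu\le\norm g\le\Omega\norm\nu$ for every $v\in V$. In
particular, $\cT\subseteq\cE$.
\end{lemma}

\begin{proof}
Assume the bounds on $g$. Fix $v\in V$ and $\omega'\in(0,\omega)$, and let
$w$ minimize $d_U(w)+\omega'\norm{w-v}$ over $V$. If $w\notin U$, the
gradient of $d_U|_V$ at $w$ has norm at most $\omega'$, a contradiction.
Hence $w\in S$ and $\omega'\norm{w-v}\le d_U(v)$. Letting
$\omega'\uparrow\omega$ gives the left half of \eqref{eq:E}. The right half
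follows from
\[
 \norm\nu^2\le\scal{g}{v-P_Sv}\le\norm g\,d_S(v).
\]

Conversely, assume \eqref{eq:E} and let $v\in V\setminus U$. The last
display gives $\norm g\ge\omega\norm\nu$. For $t>0$, convexity gives
\[
 t\,\frac{\norm g^2}{\norm\nu}\le d_U(v+tg)
 \le\Omega\bigl(d_S(v)+t\norm g\bigr).
\]
Letting $t\to\infty$ yields $\norm g\le\Omega\norm\nu$.
\end{proof}

\begin{remark}[Subspaces]
If $U$ is a subspace, then $\cN(U)=P_{U^\perp}(V)$. With
$M:=(\Id-T)|_V$ we have $\norm\nu^2=\scal v{Mv}$ and
$\norm g^2=\scal v{M^2v}$. The nonzero eigenvalues of $M$ are the squared
sines of the positive principal angles. So, for $V\not\subseteq U$, the
best constants in both \eqref{eq:T} and \eqref{eq:E} are $\sin\theta_F$ and
$\sin\theta_p$.
\end{remark}

\section{From sums of normals to the upper bounds}\label{sec:upper}

\subsection{The accumulated normal}

The following lemma holds for every nonempty closed convex $U$. Along a
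sequence $(v_k)$ in $V$ we write $p_k:=P_Uv_k$, $\nu_k:=v_k-p_k$ and
$g_k:=P_V\nu_k$.

\begin{lemma}[Accumulated normal]\label{lem:accumulate}
Let $\sigma>0$, $A:=P_V-\sigma\Id$ and $Q(x):=\scal x{Ax}$. Let
$v_0\in V$ and $v_{k+1}=v_k-\mu_kg_k$, where
\begin{equation}\label{eq:steps}
 0<\mu_k<1/\sigma,\qquad
 \mu_k\bigl(\norm{g_k}^2+\sigma\norm{\nu_k}^2\bigr)\le2\norm{\nu_k}^2 .
\end{equation}
Put $W_k:=\prod_{j<k}(1-\sigma\mu_j)^{-1}$ and
$m_k:=\sum_{j<k}\mu_jW_{j+1}\nu_j$. Then, for every $k\ge0$,
\begin{align}
 W_k\norm{\nu_k}^2&\le\scal{\nu_k}{\nu_0-Am_k},\label{eq:acc1}\\
 Q(m_k)&\le2\scal{m_k}{\nu_0}.\label{eq:acc2}
\end{align}
\end{lemma}

\begin{proof}
We have $W_0=1$ and $W_{k+1}-W_k=\sigma\mu_kW_{k+1}>0$. By convexity,
\[
 \bar p_k:=\frac1{W_k}\Bigl(p_0+\sum_{j<k}(W_{j+1}-W_j)\,p_j\Bigr)\in U .
\]
The definitions give
\begin{align*}
 W_{k+1}(v_{k+1}-\bar p_{k+1})
 &=W_k(v_k-\bar p_k)+(W_{k+1}-W_k)\nu_k-\mu_kW_{k+1}g_k\\
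 &=W_k(v_k-\bar p_k)-\mu_kW_{k+1}A\nu_k .
\end{align*}
Hence $W_k(v_k-\bar p_k)=\nu_0-Am_k$. Inequality \eqref{eq:proj} with
$c=\bar p_k$ reads $\norm{\nu_k}^2\le\scal{\nu_k}{v_k-\bar p_k}$, which is
\eqref{eq:acc1}.

Put $c_k:=\mu_kW_{k+1}$. By \eqref{eq:acc1} and
$W_k=(1-\sigma\mu_k)W_{k+1}$,
\begin{align*}
 Q(m_{k+1})-Q(m_k)
 &=2c_k\scal{\nu_k}{Am_k}+c_k^2\,Q(\nu_k)\\
 &\le2c_k\scal{\nu_k}{\nu_0}
 +c_kW_{k+1}\bigl[\mu_kQ(\nu_k)-2(1-\sigma\mu_k)\norm{\nu_k}^2\bigr].
\end{align*}
The bracket equals
$\mu_k(\norm{g_k}^2+\sigma\norm{\nu_k}^2)-2\norm{\nu_k}^2$, which is
nonpositive by \eqref{eq:steps}. Summing over $k$ gives \eqref{eq:acc2}.
\end{proof}

\subsection{The optimal relaxation keeps the rate $\rho_V$}

\begin{theorem}[Rate of $S_{\mu^\star}$]\label{thm:Smu}
Let $(U,V)\in\cT$, $v_0\in V$ and $v_{k+1}=S_{\mu^\star}(v_k)$. Then
\[
 d_U(v_k)\le(2k+1)\,\rho_V^{\,k}\,d_U(v_0)\qquad(k\ge0).
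\]
\end{theorem}

\begin{proof}
We may assume $\nu_0\ne0$. Take $\sigma=\omega^2$, and note that
\[
 1-\omega^2\mu^\star=\rho_V>0,\qquad
 \mu^\star(\Omega^2-\omega^2)=2\rho_V .
\]
Condition \eqref{eq:steps} follows from
$\norm{g_k}\le\Omega\norm{\nu_k}$, and $W_k=\rho_V^{-k}$. Put
$a_k:=W_k\norm{\nu_k}/\norm{\nu_0}$. By \eqref{eq:acc2} and \eqref{eq:T},
\begin{equation}\label{eq:Qbounds}
 Q(m_k)\le\frac{2\mu^\star}{\rho_V}\norm{\nu_0}^2\sum_{j<k}a_j,
 \qquad
 Q(\nu_k)\le\frac{2\rho_V}{\mu^\star}\norm{\nu_k}^2 .
\end{equation}

For every $t\ge0$ the vector $m_k+t\nu_k$ lies in $\cN(U)$, so
$Q(m_k+t\nu_k)\ge0$. A quadratic $\alpha+2\gamma t+\delta t^2$ that is
nonnegative on $[0,\infty)$ satisfies $\alpha,\delta\ge0$ and
$-\gamma\le\sqrt{\alpha\delta}$. Therefore
\[
 -\scal{\nu_k}{Am_k}\le\sqrt{Q(m_k)\,Q(\nu_k)} .
\]
Inserting this and \eqref{eq:Qbounds} into \eqref{eq:acc1} gives
\[
 a_k\le1+2\Bigl(\sum_{j<k}a_j\Bigr)^{1/2},
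\]
an inequality that is trivial when $\nu_k=0$. Since
$\sum_{j<k}(2j+1)=k^2$, induction yields $a_k\le2k+1$.
\end{proof}

\subsection{Over-relaxing both projections}\label{ssec:gap}

Let $\beta\in(0,1)$. Put $C_k:=U$ for even $k$ and $C_k:=V$ for odd $k$.
GAP with relaxation factor $1+\beta$ starts at $x_0=v_0\in V$ and sets
\begin{equation}\label{eq:gap}
 q_k:=P_{C_k}x_k,\qquad y_k:=x_k-q_k,\qquad x_{k+1}:=q_k-\beta y_k .
\end{equation}
After $N$ projections onto $U$ it returns $\hat v:=q_{2N-1}\in V$. With
$q_{-1}:=v_0$ and $y_{-1}:=0$, define for $k\ge0$
\begin{align*}
 r_k&:=q_{k-1}-q_k=y_k+\beta y_{k-1},\\
 E_k&:=\norm{y_k}^2+(1+\beta)\scal{y_k}{y_{k-1}}+\beta\norm{y_{k-1}}^2 .
\end{align*}
Then $d_U(\hat v)\le\norm{r_{2N}}$ and $\norm{y_0}=d_U(v_0)$.

\begin{lemma}[A contracting quadratic form]\label{lem:gap}
Put $s:=(1-\beta)/(1+\beta)$. For every nonempty closed convex $U$ and
every $k\ge0$, we have $E_k\le\beta^k\norm{y_0}^2$ and
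\begin{equation}\label{eq:rk}
 \norm{r_k}^2=(1-s)E_k+s\bigl(\norm{y_k}^2-\beta^2\norm{y_{k-1}}^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $q_{k-1}-q_{k+1}=y_{k+1}+(1+\beta)y_k+\beta y_{k-1}$, expansion gives
\[
 E_{k+1}-\beta E_k=\scal{y_{k+1}-\beta y_{k-1}}{q_{k-1}-q_{k+1}} .
\]
The points $q_{k-1}$ and $q_{k+1}$ lie in the same set, and $y_{k-1}$ and
$y_{k+1}$ are normal to that set at these points. So the right side is
nonpositive by \eqref{eq:proj}. Since $E_0=\norm{y_0}^2$, the first claim
follows. Identity \eqref{eq:rk} follows by comparing coefficients.
\end{proof}

\begin{proposition}[Rate of GAP]\label{prop:gap}
If $(U,V)\in\cT$ and $\beta=\rho_G$, then
$d_U(\hat v)\le(2N+1)\rho_G^N\,d_U(v_0)$.
\end{proposition}

\begin{proof}
All iterates lie in $\Span(U\cup V)$. So one of $y_k,y_{k-1}$ belongs to
$\cN(U)$ and the other to $V^\perp$. By \eqref{eq:T},
\[
 |\scal{y_k}{y_{k-1}}|\le\sqrt{1-\omega^2}\,\norm{y_k}\norm{y_{k-1}} .
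\]
For $\beta=\rho_G$ we have $(1+\beta)\sqrt{1-\omega^2}=2\sqrt\beta$, and
hence $E_k\ge(\norm{y_k}-\sqrt\beta\,\norm{y_{k-1}})^2$.
Lemma~\ref{lem:gap} now gives
$\norm{y_k}\le\sqrt\beta\,\norm{y_{k-1}}+\beta^{k/2}\norm{y_0}$. By
induction, $\norm{y_k}\le(k+1)\beta^{k/2}\norm{y_0}$. By \eqref{eq:rk}, the
same bound holds for $\norm{r_k}$. Take $k=2N$.
\end{proof}

\section{No deterministic method is faster}\label{sec:lower}

\subsection{A resisting oracle}

Fix $N\ge1$, a subspace $V\subseteq\RR^{4N+5}$ of dimension $2N+2$, and a
unit vector $e_*\in V^\perp$. A \emph{frame} consists of orthonormal
vectors $f_0,\dots,f_N\in V$ and
$e_0,\dots,e_N\in V^\perp\cap e_*^\perp$.

A \emph{chain} assigns to every frame nonempty closed convex sets
$U_0\supseteq\dots\supseteq U_N=:U$ with two properties. First, $U_k$
depends on the frame only through $(f_j,e_j)_{j\le k}$. Second,
\begin{equation}\label{eq:chain}
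 x\perp f_j,e_j\ \text{ for all }j\ge k
 \quad\Longrightarrow\quad P_{U_k}x\in U .
\end{equation}
Because $U\subseteq U_k$, the conclusion of \eqref{eq:chain} means that
$P_Ux=P_{U_k}x$.

\begin{lemma}[Resisting oracle]\label{lem:resist}
For every chain and every $N$-query method started at $v_0=0$, there is a
frame for which the output on $U$ satisfies $\hat v\perp f_N$.
\end{lemma}

\begin{proof}
When the method queries $x_k$, choose $f_k$ and $e_k$ orthogonal to
$x_0,\dots,x_k$ and to the frame vectors already chosen, and answer
$P_{U_k}x_k$. At the end, choose $f_N$ and $e_N$ in the same way, with
$x_N:=\hat v$. Each choice imposes at most $2N+1$ linear conditions in a
space of dimension $2N+2$, so it is possible.

In the completed frame, $x_k\perp f_j,e_j$ for all $j\ge k$. By
\eqref{eq:chain}, every answer was $P_Ux_k$. The method is deterministic,
so on $U$ it makes these same queries and returns $\hat v$.
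\end{proof}

\subsection{The hard polyhedron}

\begin{theorem}[Lower bound]\label{thm:lower}
If $\Omega^2\le\omega$, then $R_N(\cT)\ge\rho_V^N$.
\end{theorem}

\begin{proof}
Write $\rho=\rho_V$, so that $(1-\rho)/(1+\rho)=\omega^2/\Omega^2$. Let
$K:=(\rho^{|i-j|})_{0\le i,j\le N}$ be the Kac--Murdock--Szeg\H{o} matrix
\cite{KMS}. For $\lambda\in\RR^{N+1}$,
\[
 \lambda^\top K\lambda=\frac1{2\pi}\int_0^{2\pi}
 \Bigl|\sum_j\lambda_j\mathrm e^{\mathrm ijt}\Bigr|^2
 \frac{1-\rho^2}{1-2\rho\cos t+\rho^2}\,dt .
\]
The kernel lies strictly between $(1-\rho)/(1+\rho)$ and its reciprocal,
except at finitely many points. Hence
\begin{equation}\label{eq:K}
 \frac{\omega^2}{\Omega^2}\norm\lambda^2<\lambda^\top K\lambda
 <\frac{\Omega^2}{\omega^2}\norm\lambda^2\qquad(\lambda\ne0).
\end{equation}
The hypothesis says that $\Omega^2\le\omega^2/\Omega^2$. Thus
$K-\Omega^2I$ is positive definite, and it equals $LL^\top$ for an
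invertible lower triangular matrix $L$. Given a frame, define
\[
 \nu_j:=\Omega f_j+\sum_{i\le j}L_{ji}\,e_i,\qquad
 U_k:=\{x:\scal{\nu_j}{x}+\rho^j\le0\ \text{ for }j\le k\}.
\]
The Gram matrix of the $\nu_j$ is $K$. So they are linearly independent
unit vectors, and $U=U_N$ is nonempty.

\emph{The pair belongs to $\cT$.} Every element of $\cN(U)$ has the form
$\nu=\sum_j\lambda_j\nu_j$ with $\lambda\ge0$. For such a vector,
$\norm{P_V\nu}^2=\Omega^2\norm\lambda^2$ and
$\norm\nu^2=\lambda^\top K\lambda$. The entries of $K$ and $\lambda$ are
nonnegative, so $\lambda^\top K\lambda\ge\norm\lambda^2$. This gives the
right half of \eqref{eq:T}. The left half follows from the upper bound in
\eqref{eq:K}.

\emph{The sets form a chain.} For $j\ge1$ put
$\delta_j:=\nu_j-\rho\nu_{j-1}$. The form of $K$ gives
$\delta_j\perp\nu_i$ for $i\le j-1$. Clearly $\delta_j\perp f_i$ for
$i\le j-2$. So $\delta_j$ is orthogonal to the vectors $\nu_i-\Omega f_i$
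with $i\le j-2$, whose span is $\Span\{e_0,\dots,e_{j-2}\}$. Therefore
\[
 \delta_j\in\Span\{f_{j-1},f_j,e_{j-1},e_j\}.
\]
Let $x\perp f_j,e_j$ for all $j\ge k$, and put $p:=P_{U_k}x$. Then
$x-p\in\Span\{\nu_0,\dots,\nu_k\}$. For $j>k$ the vector $\delta_j$ is
orthogonal to both $x$ and $x-p$, and hence to $p$. It follows that
\[
 \scal{\nu_j}{p}+\rho^j=\rho^{j-k}\bigl(\scal{\nu_k}{p}+\rho^k\bigr)\le0
 \qquad(j>k).
\]
So $p\in U$, which proves \eqref{eq:chain}.

\emph{The residual.} By \eqref{eq:chain} with $k=0$, we have
$d_U(0)=d_{U_0}(0)=1$. For the frame of Lemma~\ref{lem:resist}, the output
$\hat v\in V$ satisfies
$\scal{\nu_N}{\hat v}=\Omega\scal{f_N}{\hat v}=0$. Its distance to the last
half-space is therefore $\rho^N$, and $d_U(\hat v)\ge\rho^N$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The function $t\mapsto(1-t)/(1+t)$ is decreasing. It takes the value
$\rho_V$ at $\omega^2/\Omega^2$ and the value $\rho_G$ at $\omega$. Hence
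$\rho_V\le\rho_G$ exactly when $\Omega^2\le\omega$. The upper bounds are
Theorem~\ref{thm:Smu} and Proposition~\ref{prop:gap}.

For $\Omega^2\le\omega$, the lower bound is Theorem~\ref{thm:lower}. For
$\Omega^2>\omega$, apply that theorem to the subclass
$\cT(\omega,\sqrt\omega)\subseteq\cT(\omega,\Omega)$. The value of $\rho_V$
for this subclass is $(\omega-\omega^2)/(\omega+\omega^2)=\rho_G$.
\end{proof}

\begin{remark}[Why subspaces are easier]
The inequality $\lambda^\top K\lambda\ge\norm\lambda^2$ uses $\lambda\ge0$.
If the half-spaces were replaced by hyperplanes, combinations with
alternating signs would also be normals, and these make larger angles with
$V^\perp$. Inequality constraints exclude those normals while preserving
the chain.
\end{remark}

\section{The circumcenter under two angle bounds}\label{sec:crm}

Lemma~\ref{lem:accumulate} allows variable steps, so it also applies to
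CRM.

\begin{proposition}[Rate of CRM]\label{prop:crm}
Let $v_0\in V$ and $v_{k+1}=C_T(v_k)$. Suppose that the inequalities
\eqref{eq:T} hold on the convex cone generated by the normals
$\nu_k=v_k-P_Uv_k$. Then, for every $\sigma\in(0,\omega^2)$,
\[
 d_U(v_k)\le\frac{4\Omega^2}{\omega^2-\sigma}
 \Bigl(1-\frac{\sigma}{\Omega^2}\Bigr)^{k+1}d_U(v_0)\qquad(k\ge0).
\]
\end{proposition}

\begin{proof}
We may assume that $\nu_0,\dots,\nu_k$ are nonzero. The steps
$\mu_j=\norm{\nu_j}^2/\norm{g_j}^2$ lie in $[\Omega^{-2},\omega^{-2}]$.
Hence $\sigma\mu_j<1$, and both parts of \eqref{eq:steps} hold. By
\eqref{eq:T} and \eqref{eq:acc2},
\[
 (\omega^2-\sigma)\norm{m_j}^2\le Q(m_j)\le2\norm{m_j}\norm{\nu_0}
 \qquad(j\le k+1).
\]
Therefore
\begin{equation}\label{eq:increment}
 \mu_kW_{k+1}\norm{\nu_k}=\norm{m_{k+1}-m_k}
 \le\frac{4\norm{\nu_0}}{\omega^2-\sigma}.
\end{equation}
It remains to use $\mu_j\ge\Omega^{-2}$ for $j\le k$.
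\end{proof}

Only the normals met by the iteration enter this proof. The asymptotic rate
is therefore controlled by the normal cone $N_U$ at the limit point.

\begin{corollary}[Local rate]\label{cor:local}
Let $U\subseteq\RR^n$ be closed and convex, with $V\cap\ri U\ne\emptyset$.
Start CRM in $V$, and suppose that it does not terminate. Then its iterates
converge to some $\bar x\in S$. Let $\bar\omega$ and $\bar\Omega$ be the
minimum and the maximum of $\norm{P_V\nu}$ over unit vectors
$\nu\in N_U(\bar x)\cap\Span(U\cup V)$. Then $\bar\omega>0$ and
\[
 \limsup_{k\to\infty}d_U(v_k)^{1/k}\le1-\bar\omega^2/\bar\Omega^2 .
\]
\end{corollary}

\begin{proof}
We work in $\Span(U\cup V)$. By \eqref{eq:fejer}, the distances from $v_k$
to the points of $S$ are nonincreasing, and $\nu_k\to0$. So $v_k$ and
$p_k=P_Uv_k$ converge to a point $\bar x\in S$.

Choose $c\in V\cap\ri U$, and $r>0$ such that $U$ contains every point of
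$\aff U$ within distance $r$ of $c$. Let $\nu_k'$ be the component of
$\nu_k$ parallel to $\aff U$. Then
$\scal{\nu_k'}{p_k-c}\ge r\norm{\nu_k'}$ by \eqref{eq:proj}.

Fix $\delta\in(0,r/2]$. Let $\nu=\sum\lambda_k\nu_k$ be a finite
nonnegative combination over indices with $\norm{p_k-\bar x}\le\delta$. For
these indices, $\scal{\nu_k'}{\bar x-c}\ge r\norm{\nu_k'}/2$. Summing gives
$\sum\lambda_k\norm{\nu_k'}\le C\norm\nu$, where $C:=2\norm{\bar x-c}/r$.
Hence, for every $u\in U$,
\[
 \scal\nu{u-\bar x}\le\sum\lambda_k\scal{\nu_k'}{p_k-\bar x}
 \le C\delta\norm\nu .
\]
As $\delta\to0$, every cluster point of unit vectors of this form therefore
lies in $N_U(\bar x)$. In particular, $N_U(\bar x)\ne\{0\}$.

If $\nu\in N_U(\bar x)\cap V^\perp$, then $\scal\nu\cdot$ attains its
maximum $0$ over $U$ at the relative interior point $c$. It thus vanishes
on $U\cup V$, and $\nu=0$. So $\bar\omega>0$.

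By compactness, sufficiently late tails of the sequence satisfy the
hypothesis of Proposition~\ref{prop:crm} with constants arbitrarily close
to $\bar\omega$ and $\bar\Omega$. The rate follows.
\end{proof}

On subspaces, CRM and $S_{\mu^\star}$ have the same worst-case rate. The
next example shows that this can fail on polyhedra.

\begin{example}[The factor $2$]\label{ex:crm}
Let $\Omega<1$, and put
\[
 \kappa:=\frac{\omega^2(1-\Omega^2)}{1-\omega^2},\qquad
 \gamma:=1-\Omega^2+\kappa<1,\qquad
 r:=\gamma-\frac{\kappa}{\Omega^2}
 =\frac{1-\Omega^2}{1-\omega^2}\Bigl(1-\frac{\omega^2}{\Omega^2}\Bigr).
\]
Choose $h_0,\dots,h_N\in V$ with $\norm{h_j}=\Omega$ and
$\scal{h_i}{h_j}=\kappa$ for $i\ne j$. The vectors
$b_j:=h_j+\sqrt{1-\Omega^2}\,e_*$ have norm $1$ and pairwise inner products
$\gamma$. Define $U$ by the inequalities
\[
 \ell_j(x):=\scal{b_j}{x}+r^j+\frac\kappa{\Omega^2}\sum_{i<j}r^i\le0
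 \qquad(0\le j\le N).
\]
For a convex combination of the $b_j$, the component in $V$ has squared
norm in $[\kappa,\Omega^2]$, and the component in $V^\perp$ has squared
norm $1-\Omega^2$. Hence $(U,V)\in\cT$.

Let $v_k:=-\Omega^{-2}\sum_{i<k}r^ih_i$ for $k\le N$. Then
$\ell_j(v_k)\le0$ for $j<k$, and $\ell_k(v_k)=r^k$. For $j\ge k$ we have
$\ell_{j+1}(v_k)-\ell_j(v_k)=(\gamma-1)r^j$, so $\ell_j(v_k)\le\gamma r^k$
for $j>k$. It follows that $P_Uv_k=v_k-r^kb_k$. By \eqref{eq:crm}, $(v_k)$
is the CRM orbit of $0$, and $d_U(v_N)=r^N$.

The worst-case rate of CRM on $\cT$ is thus at least $r$. As
$\omega/\Omega\to0$ and $\Omega^2/\omega\to0$, the ratio
$\log\rho_V/\log r$ tends to $2$.
\end{example}

\begin{remark}[Reaching $\rho_V$ without knowing the angles]
On a pair in $\cT$, let $\omega_k$ be the minimum of $\norm{P_V\nu}$ over
unit vectors in the cone generated by $\nu_0,\dots,\nu_k$. Use the step
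\[
 \mu_k=\frac{2\norm{\nu_k}^2}{\norm{g_k}^2+\omega_k^2\norm{\nu_k}^2}.
\]
If the iteration does not terminate, then
$\omega_k\downarrow\omega_\infty\ge\omega$. Condition \eqref{eq:steps}
holds for every $\sigma\in(0,\omega_\infty^2)$, and so does
\eqref{eq:increment} with $\omega_\infty$ in place of $\omega$. Hence
\[
 \limsup_k d_U(v_k)^{1/k}
 \le1-\frac{2\omega_\infty^2}{\Omega^2+\omega_\infty^2}\le\rho_V .
\]
This rule uses no extra projections, but computing $\omega_k$ is a
nonconvex problem of growing size.
\end{remark}

\section{Two-sided error bounds}\label{sec:eb}

In the class $\cE$, sums of normals are no longer constrained. This leaves
room for a harder instance.

\begin{theorem}[Lower bound under error bounds]\label{thm:lowerE}
Suppose that $\tau:=\omega^2/\Omega^2+16\Omega^2<1$, and put
$\rho:=\sqrt{1-\tau}$. Then
$R_N(\cE)\ge(\omega/\Omega)\sqrt\tau\,\rho^N$.
\end{theorem}

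\begin{proof}
Note that $\Omega<1/4$, and put $\Lambda:=\Omega/\sqrt{1-\Omega^2}$. Given
a frame, attach to each $x$ the coordinates
\[
 h_j:=\rho^j+\scal{f_j}x,\qquad u_j:=\scal{e_j}x,\qquad t:=\scal{e_*}x .
\]
Let $B$ be the lower triangular matrix with $B_{jj}=1$ and
$B_{ji}=2\rho^{j-i}$ for $i<j$. Bounding its row and column sums gives
$\norm B\le(1+\rho)/(1-\rho)\le4/\tau$. Define
\[
 \psi_j(w):=\Lambda\Bigl(w_j^2+\tau\sum_{i<j}w_i^2\Bigr)^{1/2},\qquad
 U_k:=\{x:\psi_j(h-Bu)\le t\ \text{ for }j\le k\}.
\]
These sets are nonempty, closed and convex, and $U_k$ involves only the
frame vectors of index at most $k$.

\emph{The sets form a chain.} Let $x\perp f_j,e_j$ for all $j\ge k$, and
put $p:=P_{U_k}x$. The set $U_k$ is invariant under translations along
$f_j$ and $e_j$ for $j>k$, and along $f_k+e_k$. So $x-p$ is orthogonal to
all these vectors. The coordinates of $p$ therefore satisfy
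\[
 h_k=\rho^k-u_k,\qquad h_j=\rho^j,\quad u_j=0\quad(j>k).
\]
For $w:=h-Bu$ this gives
\[
 w_j=\rho^j-2\sum_{i\le k}\rho^{j-i}u_i\qquad(j\ge k).
\]
Thus $w_{j+1}=\rho w_j$ for $j\ge k$. Since $\rho^2+\tau=1$, we get
$\psi_{j+1}(w)=\psi_j(w)$ for these $j$. So $p\in U$, which proves
\eqref{eq:chain}.

\emph{The pair belongs to $\cE$.} Points of $V$ have $u=0$ and $t=0$. Hence
$S=\{v\in V:h(v)=0\}$, and $d_S(v)=\norm{h(v)}$ for $v\in V$.

Since $\psi_j(w)\le\Lambda\norm w$, the set $U$ contains
$\{x:u=0,\ \Lambda\norm h\le t\}$. The distance from $v\in V$ to this set
is $\Omega\norm{h(v)}$, which gives the right half of \eqref{eq:E}.

Since $\psi_N(w)\ge\Lambda\sqrt\tau\,\norm w$, every $x\in U$ satisfies
$\norm{h(x)}\le t/(\Lambda\sqrt\tau)+4\norm u/\tau$. For $v\in V$ and
$x\in U$, the triangle and Cauchy--Schwarz inequalities then give
\[
 \norm{h(v)}^2
 \le\Bigl(1+\frac1{\Lambda^2\tau}+\frac{16}{\tau^2}\Bigr)\norm{v-x}^2
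 \le\frac{\tau+16\Omega^2}{\Omega^2\tau^2}\,\norm{v-x}^2 .
\]
The second step uses $\tau<1$ and $1+\Lambda^{-2}=\Omega^{-2}$. The last
coefficient is at most $\omega^{-2}$, because
\[
 \frac{\omega^2}{\Omega^2}(\tau+16\Omega^2)
 =(\tau-16\Omega^2)(\tau+16\Omega^2)\le\tau^2 .
\]
This proves the left half of \eqref{eq:E}.

\emph{The residual.} For the frame of Lemma~\ref{lem:resist} we have
$h_N(\hat v)=\rho^N$, so $d_U(\hat v)\ge\omega\rho^N$. On the other hand,
$d_U(0)\le\Omega\norm{h(0)}\le\Omega/\sqrt\tau$.
\end{proof}

For the range $\Omega^2\ge\omega$, it remains to check that GAP comes
arbitrarily close to the rate $\rho_G$ under an error bound alone.

\begin{lemma}[GAP under an error bound]\label{lem:gapE}
$\rho^\star(\cE)\le\rho_G$.
\end{lemma}

\begin{proof}
Let $v\in V$, $p\in U$ and $z:=P_Sv$. For $t,t'\in[0,1]$, the point
$z+t(v-z)$ is at distance $t\norm{v-z}$ from $S$, and $z+t'(p-z)\in U$. By
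\eqref{eq:E},
\[
 \norm{t(v-z)-t'(p-z)}\ge\omega t\norm{v-z},
\]
and by scaling this holds for all $t,t'\ge0$. Hence
$\scal{v-z}{p-z}\le\sqrt{1-\omega^2}\,\norm{v-z}\norm{p-z}$. Since
$a^2+b^2-2\sqrt{1-\omega^2}\,ab\ge\omega|a^2-b^2|$ for all $a,b\ge0$, we
obtain
\begin{equation}\label{eq:cos}
 \norm{v-p}^2\ge\omega\,\bigl|\norm{v-z}^2-\norm{p-z}^2\bigr| .
\end{equation}

Run \eqref{eq:gap} with $\beta\in(\rho_G,1)$, so that
$s=(1-\beta)/(1+\beta)<\omega$. We have
$x_k=q_k+y_k=q_{k-1}-\beta y_{k-1}$. For every $z\in S$, inequality
\eqref{eq:proj} therefore gives
\[
 \norm{q_k-z}^2+\norm{y_k}^2\le\norm{x_k-z}^2
 \le\norm{q_{k-1}-z}^2+\beta^2\norm{y_{k-1}}^2 .
\]
One of $q_{k-1},q_k$ lies in $V$ and the other in $U$. Choosing $z$ as in
\eqref{eq:cos} gives
$\norm{y_k}^2-\beta^2\norm{y_{k-1}}^2\le\norm{r_k}^2/\omega$. By
Lemma~\ref{lem:gap},
\[
 (1-s/\omega)\norm{r_k}^2\le\beta^k\norm{y_0}^2 .
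\]
Taking $k=2N$ shows that $\rho^\star(\cE)\le\beta$. Now let
$\beta\downarrow\rho_G$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:crm}]
For (a), let $\sigma\uparrow\omega^2$ in the rate given by
Proposition~\ref{prop:crm}. The comparison with $\rho_V$ is the inequality
$(1-t)^2\le(1-t)/(1+t)$ at $t=\omega^2/\Omega^2$.

For (b), take $z=P_Sv$ in \eqref{eq:fejer}. Together with
Lemma~\ref{lem:classes} and \eqref{eq:E}, this gives Polyak's estimate
\[
 d_S(C_T(v))^2\le d_S(v)^2-\frac{d_U(v)^2}{\Omega^2}
 \le\Bigl(1-\frac{\omega^2}{\Omega^2}\Bigr)d_S(v)^2 .
\]
This proves the rate of CRM and the right half of \eqref{eq:sandwich}. The
left half is Theorem~\ref{thm:lowerE} when its left side is positive, and
is trivial otherwise.

Part (c) follows from $\cT\subseteq\cE$, Theorem~\ref{thm:main} and
Lemma~\ref{lem:gapE}.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:end}

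The constant $\rho_V$ was found as the rate of particular single-step
methods on subspaces. Under the angle bounds \eqref{eq:T} with
$\sin^2\theta_p\le\sin\theta_F$, it is the exact deterministic,
dimension-free rate of the convex feasibility problem itself. Above that
threshold, the bound on the largest angle does not improve the optimal
rate. Below it, CRM is within a small constant factor of every
deterministic method. Under two-sided error bounds it becomes optimal as
the angles shrink at a fixed ratio.

Several questions remain open. We have bracketed $\rho^\star(\cE)$ for
$\Omega^2<\omega$ but have not determined it. The lower bounds concern
deterministic methods and need the dimension to grow with the number of
queries. We do not know whether randomized queries can improve on
\eqref{eq:main}, and the bounds do not exclude faster methods for sets with
additional structure, such as products. Finally, Example~\ref{ex:crm}
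raises the question whether some memoryless, parameter-free modification of
the circumcenter attains $\rho_V$ on all of $\cT$.

\end{document}
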